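\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Polyhedral Source Norms, the Coxeter Fan of Type $D$\\
and the $\ell_0$ Pseudonorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of nonzero components of a vector of~$\RR^d$ is known as its
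$\ell_0$ pseudonorm. Chancelier and De Lara attached a sequence of
coordinate-$k$ norms to every (source) norm. The index at which this sequence
becomes stationary is a lower estimate of~$\ell_0$, and it is exact for
strictly convex source norms. We ask how many faces a polyhedral unit ball
needs for the estimate to be exact, or nearly so. We show that exactness
requires at least as many faces, in every dimension, as the Coxeter complex of
type~$D_d$ has: in particular, $2^{d-1}d!$ facets and $3^d-1-d2^{d-1}$
vertices. One norm attains all these bounds, and equality for any face number
but the last forces its combinatorial type. Then, we prove that the best
relative error achievable with $m$ facets has order $1/(m^{1/d}-1)$, uniformly
for $4d\le m<2^{d-1}d!$. Finally, we show that $4d$ vertices suffice to estimate
$\ell_0$ within an absolute constant factor.
\end{abstract}

\section{Introduction}

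Sparse optimization measures the complexity of a vector $x\in\RR^d$ by the size
$\ell_0(x)$ of its support. This function is neither convex nor continuous, but
it can be recovered by comparing norms. In their work on constant along primal
rays (Capra) conjugacies~\cite{CAPRA}, Chancelier and De Lara start from any
\emph{source norm} $\tn{\cdot}$ and build a nonincreasing sequence of
\emph{coordinate-$k$ norms} $\tn{\cdot}_{(k)}$ such that
\begin{equation}
\min\bigl\{k : \tn{x}_{(k)}=\tn{x}\bigr\}\le\ell_0(x),
\qquad\forall x\in\RR^d\setminus\{0\}.
\label{eq:intro}
\end{equation}
They call the sequence strictly decreasingly graded when equality always holds.
They show that this is equivalent to the Capra-convexity of all the level sets
of~$\ell_0$, and that it holds for strictly convex source norms.
Their two polyhedral examples behave very differently. At the vector
$(1,t,\dots,t)$, with $t>0$ small, the left-hand side of~\eqref{eq:intro} is~$1$
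for the $\ell_1$-norm and~$2$ for the $\ell_\infty$-norm, whereas the right-hand
side is~$d$. Yet polyhedral norms are those for which the comparisons
in~\eqref{eq:intro} are linear programs. This leads to our question:
\emph{how many faces must a polyhedral unit ball have for~\eqref{eq:intro} to be
an equality, or an equality up to a given factor?}

Later work describes Capra-convex sets~\cite{Sets}, the exposed faces of
generalized $k$-support balls~\cite{Geometry}, and the convex hull of the
$k$-sparse vectors in a sign- and permutation-invariant ball~\cite{KTR}.
A sufficient condition for the Capra-convexity of~$\ell_0$ itself is given
in~\cite{Variational}, but no polyhedral norm satisfies it.\footnote{For a
polyhedral source norm, the Capra-biconjugate of~$\ell_0$ agrees on the unit
sphere with a polyhedral convex function that is finite on the unit ball
\cite[Proposition~4.5]{CAPRA}. It is therefore continuous on the sphere, unlike
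$\ell_0$ when $d\ge2$.} For the \emph{increasingly} graded sequences
of~\cite{OSM} our question does not arise, since the $\ell_1$-norm is already
exact there. The closest result is the observation, used by Gotoh, Takeda and
Tono~\cite{GTT}, that $\ell_0(x)\le k$ if and only if the $k$ largest moduli
of the components of~$x$ add up to~$\|x\|_1$. It is a short step from there to
polyhedral norms with equality in~\eqref{eq:intro}, namely sums of top-$k$
norms. Such norms are well studied: see~\cite{DHP} for the faces of the top-$k$
balls and~\cite{NM} for the link with signed permutations. We are not aware of
any lower bound valid for all polyhedral source norms, nor of any study of
approximate equality in~\eqref{eq:intro}. We solve the exact problem for faces of
every dimension, and the approximate problem for facets up to an absolute
constant. The lower bounds assume no monotonicity or permutation invariance.

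Here is the plan.
Sect.~\ref{sec:profile} introduces the profile of a source norm, which records
the defect in~\eqref{eq:intro}, and reads it off the faces of the unit ball.
In Sect.~\ref{sec:facets}, we bound the number of facets from below in terms of
the profile, and deduce the least number of facets needed to detect any given
set of sparsity levels.
In Sect.~\ref{sec:coxeter}, we prove that the Coxeter fan of type~$D_d$
minimizes all the face numbers, and we treat the equality case.
Sect.~\ref{sec:distortion} gives the trade-off between facets and accuracy,
and constructs a norm with $4d$ vertices that estimates~$\ell_0$ within a
constant factor.
Classical material is collected in Appendix~\ref{sec:appendix}.

\section{The $\ell_0$ pseudonorm and the profile of a source norm}
\label{sec:profile}

In \S\ref{ss:background}, we fix notation and define the profile.
In \S\ref{ss:faces}, we relate it to the faces of the unit ball and give examples.

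\subsection{Background on coordinate-$k$ norms}
\label{ss:background}

Throughout, $d\ge2$, $\ic{r,s}=\{r,\dots,s\}$, and $e_1,\dots,e_d$ is the
canonical basis. We put $\supp(x)=\{j:x_j\ne0\}$ and $\ell_0(x)=|\supp(x)|$,
and call~$x$ \emph{$k$-sparse} if $\ell_0(x)\le k$.
A \emph{sign vector} is an element of $\{-1,0,1\}^d$, and the \emph{sign} of a
vector is taken componentwise. The support function of a compact set~$W$ is
$\sigma_W(x)=\max_{w\in W}\ps{x}{w}$.

Let $\tn{\cdot}$ be a source norm, with unit ball~$\BB$ and dual unit
ball~$\BB_\star$. For $k\in\ic{1,d}$, the unit ball of the coordinate-$k$ norm
$\tn{\cdot}_{(k)}$ is the convex hull of the compact set of $k$-sparse vectors
with source norm~$1$ \cite[Proposition~3.4]{CAPRA}. Hence
$\tn{\cdot}_{(1)}\ge\dots\ge\tn{\cdot}_{(d)}=\tn{\cdot}$, and
$\tn{x}_{(k)}=\tn{x}$ for $k$-sparse~$x$.

\begin{definition}
The \emph{profile}~$\lambda$ and the \emph{distortion}~$\Delta$ of the source
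norm are
\[
\lambda(k)=\max\bigl\{\ell_0(x):\tn{x}_{(k)}=\tn{x}\bigr\},
\quad k\in\ic{1,d},
\qquad
\Delta=\max_{k\in\ic{1,d}}\frac{\lambda(k)}{k}.
\]
The source norm is \emph{exact at level~$k$} if $\lambda(k)=k$, and
\emph{strictly graded} if $\Delta=1$.
\end{definition}

The profile is nondecreasing and $k\le\lambda(k)\le d$. The distortion is the
largest ratio of the right-hand side of~\eqref{eq:intro} to its left-hand side.
So, a source norm is strictly graded precisely when its coordinate-$k$ norms are
strictly decreasingly graded in the sense of \cite[Definition~2.1]{CAPRA}.
By the proof of \cite[Corollary~4.6]{CAPRA}, $\lambda(k)$ is also the largest
value of~$\ell_0$ on the Capra-convex hull of the $k$-sparse vectors.

The source norm is \emph{polyhedral} if $\BB$ is a polytope. By the faces of
the norm we mean those of~$\BB$, and $f_j(\BB)$ is the number of
$j$-dimensional ones. Facets of~$\BB$ correspond to vertices of~$\BB_\star$,
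so a norm~$\sigma_W$ has at most $|W|$ facets.

\subsection{The profile and the faces of the unit ball}
\label{ss:faces}

Let $W$ be any compact set with $\tn{\cdot}=\sigma_W$. With $w\in W$ we
associate a convex cone and sets of indices:
\[
C_w=\bigl\{x:\ps{x}{w}=\tn{x}\bigr\},
\qquad
U_k(w)=\bigcup\bigl\{\supp(x):x\in C_w,\ \ell_0(x)\le k\bigr\}.
\]
Note that finitely many vectors can always be rescaled by positive factors so
that the support of their sum is the union of their supports. Indeed, the
factors only have to avoid finitely many hyperplanes.

\begin{proposition}
\label{pr:profile}
We have $\lambda(k)=\max_{w\in W}|U_k(w)|$ for all $k\in\ic{1,d}$.
In particular, the source norm is strictly graded if and only if, for each
$w\in W$, the supports of the vectors of~$C_w$ form a chain under inclusion.
\end{proposition}

\begin{proof}
Suppose that $\tn{x}_{(k)}=\tn{x}=1$. Then $x$ is a convex combination, with
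positive weights, of $k$-sparse unit vectors~$x^i$. Take $w\in W$ with
$\ps{x}{w}=1$. As $\ps{x^i}{w}\le1$ for all~$i$, every $x^i$ is in~$C_w$.
Hence $\supp(x)\subset U_k(w)$.

Conversely, given~$w$, choose $k$-sparse vectors $x^i\in C_w$ whose sum~$x$ has
support~$U_k(w)$. Then
$\tn{x}_{(k)}\le\sum_i\tn{x^i}=\ps{x}{w}\le\tn{x}$, so that
$|U_k(w)|\le\lambda(k)$.

If the supports in~$C_w$ form a chain, then $|U_k(w)|\le k$ for all~$k$.
If $x,x'\in C_w$ have incomparable supports, then $|U_k(w)|>k$ for
$k=\max\{\ell_0(x),\ell_0(x')\}$.
\end{proof}

\paragraph{Covers.}
For $1\le k\le l\le d$, a \emph{$(k,l)$-cover} is a set $V=-V$ of $l$-sparse
sign vectors such that each sign vector with exactly~$k$ nonzero components
agrees, on its support, with some element of~$V$. For such a set, any
$k$-sparse~$x$ and any $v\in V$, we have
\begin{equation}
\sigma_V(x)=\|x\|_1,
\qquad\text{hence}\qquad
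\ps{x}{v}=\sigma_V(x)\implies\supp(x)\subset\supp(v).
\label{eq:cover}
\end{equation}

\paragraph{Sums of top-$k$ norms.}
Let $|x|^\downarrow_1\ge\dots\ge|x|^\downarrow_d$ be the sorted moduli of the
components of~$x$. For a nonempty set $I=\{k_1<\dots<k_r\}\subset\ic{1,d}$,
and with $k_0=0$, we put
\[
N_I(x)=\sum_{k\in I}\sum_{j=1}^k|x|^\downarrow_j,
\qquad
m_I=\frac{2^{k_r}\,d!}{(d-k_r)!\,\prod_{i=1}^r(k_i-k_{i-1})!}.
\]

\begin{proposition}
\label{pr:top}
The norm~$N_I$ has $m_I$ facets and is exact at every level $k\in I$.
\end{proposition}

\begin{proof}
By the rearrangement inequality, $N_I$ is the support function of the set of
signed permutations of the vector~$\omega$, where
$\omega_j=|\{k\in I:k\ge j\}|$. There are $m_I$ such points. They lie on a
Euclidean sphere, so all are vertices of their convex hull.

We also have $N_I=\sigma_W$ with $W=\sum_{k\in I}V_k$, where $V_k$ is the
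$(k,k)$-cover made of all sign vectors with $k$ nonzero components.
If $w=\sum_kv^k$ with $v^k\in V_k$, and if $x\in C_w$, then
$\ps{x}{v^k}=\sigma_{V_k}(x)$ for each $k\in I$. Thus
$U_k(w)\subset\supp(v^k)$ by~\eqref{eq:cover}, and
Proposition~\ref{pr:profile} gives $\lambda(k)=k$.
\end{proof}

\section{Lower bounds for the number of facets}
\label{sec:facets}

In this section, the source norm is polyhedral and $W$ is the vertex set
of~$\BB_\star$. A sequence $a_1,a_2,\dots$ in $\{\pm e_1,\dots,\pm e_d\}$
defines nested nonempty sets
\begin{equation}
W_0=W,\qquad W_k=\argmax_{w\in W_{k-1}}\ps{a_k}{w}.
\label{eq:lex}
\end{equation}

\begin{lemma}
\label{le:lex}
If $w\in W_k$, then $a_1+ta_2+\dots+t^{k-1}a_k\in C_w$ for all small enough
$t>0$.
\end{lemma}

\begin{proof}
For each of the finitely many $w'\in W$, the polynomial
$\sum_{i=1}^kt^{i-1}\ps{a_i}{w-w'}$ is either zero or has a positive
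coefficient of lowest order.
\end{proof}

The next result is in the spirit of the counting bound for covering
designs~\cite{ES}. We choose the sequence $(a_k)$ at random, and do so
adaptively in order to gain a factor~$2$ at each step.

\begin{theorem}
\label{th:facets}
Every polyhedral source norm with profile~$\lambda$ satisfies
\begin{equation}
f_{d-1}(\BB)\ \ge\prod_{k\,:\,\lambda(k)<d}\frac{2(d-k+1)}{\lambda(k)-k+1}.
\label{eq:facets}
\end{equation}
\end{theorem}

\begin{proof}
The product runs over $k=1,\dots,n$ for some $n\ge0$. Let $k\le n$, and suppose
that $a_1,\dots,a_{k-1}$ have been chosen along distinct coordinate axes.
Let $Z$ be the set of indices~$j$ such that all elements of~$W_{k-1}$ have the
same $j$th component. The $k-1$ indices already used are in~$Z$.

Fix $w\in W_{k-1}$. If $w$ maximizes $\ps{a}{\cdot}$ over~$W_{k-1}$, where
$a=\pm e_j$, then $j\in U_k(w)$. Indeed, Lemma~\ref{le:lex} with $a_k=a$ gives
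$k$-sparse vectors of~$C_w$ whose $j$th component is a nonzero polynomial
in~$t$. In particular $Z\subset U_k(w)$, and Proposition~\ref{pr:profile} yields
\[
k-1\le|Z|\le|U_k(w)|\le\lambda(k)<d.
\]

We can therefore draw $a_k$ uniformly among the $2(d-|Z|)$ vectors $\pm e_j$
with $j\notin Z$. For such a~$j$, the point~$w$ cannot maximize both
$\ps{e_j}{\cdot}$ and $\ps{-e_j}{\cdot}$ over~$W_{k-1}$, and it maximizes
neither unless $j\in U_k(w)$. Consequently,
\[
\mathbb{P}\bigl(w\in W_k\mid a_1,\dots,a_{k-1}\bigr)
\le\frac{\lambda(k)-|Z|}{2(d-|Z|)}
\le\frac{\lambda(k)-k+1}{2(d-k+1)}.
\]
So, for each $w\in W$, the probability that $w\in W_n$ is at most the
reciprocal of the product in~\eqref{eq:facets}. These probabilities add up to at
least~$1$, because $W_n$ is never empty.
\end{proof}

\begin{corollary}
\label{co:levels}
Let $I\subset\ic{1,d-1}$ be nonempty. The least number of facets of a
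polyhedral source norm that is exact at all levels in~$I$ is~$m_I$.
This number is $2^k\binom dk$ for a single level~$k$, and $2^{d-1}d!$ for a
strictly graded norm.
\end{corollary}

\begin{proof}
For $k_{i-1}<k\le k_i$, we have $\lambda(k)\le k_i<d$. Hence the first $k_r$
factors in~\eqref{eq:facets} have product at least~$m_I$, and the other factors
exceed~$1$. Proposition~\ref{pr:top} shows that $m_I$ is attained.
\end{proof}

\section{Strictly graded norms and the Coxeter fan of type $D$}
\label{sec:coxeter}

We state the lower bound theorem in \S\ref{ss:statement}, prove it in
\S\ref{ss:proof}, and turn to linear programming formulations in
\S\ref{ss:lp}.

\subsection{The lower bound theorem}
\label{ss:statement}

By Proposition~\ref{pr:top}, the following norm is strictly graded:
\begin{equation}
\tn{x}^D=N_{\ic{1,d-1}}(x)=\sum_{i<j}\max\{|x_i|,|x_j|\}
=\frac12\sum_{i<j}\bigl(|x_i+x_j|+|x_i-x_j|\bigr).
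\label{eq:D}
\end{equation}
It is the pairwise term of the OSCAR penalty of Bondell and Reich~\cite{BR}.
We denote its unit ball by~$\BB^D$.

The \emph{fan} of a polyhedral norm consists of~$\{0\}$ and the cones over the
proper faces of its unit ball. We call its $j$-dimensional members
\emph{$j$-cones}, its $1$-cones \emph{rays} and its $d$-cones \emph{chambers}.
By~\eqref{eq:D}, the fan~$\cD$ of $\tn{\cdot}^D$ is cut out by the hyperplanes
$x_i=\pm x_j$, so it is the Coxeter fan of type~$D_d$. Its chambers are the
images under signed permutations of
\[
E_0=\{x:x_1\ge\dots\ge x_{d-1}\ge|x_d|\}.
\]
Put $u_i=e_1+\dots+e_i$ and $u_d^-=u_d-2e_d$. The cone~$E_0$ is simplicial, with
generators $u_1,\dots,u_{d-2},u_d^-,u_d$, and $u_{d-1}=(u_d+u_d^-)/2$.
Thus the rays of~$\cD$ are spanned by the sign vectors~$s$ with
$\ell_0(s)\notin\{0,d-1\}$.

\begin{theorem}
\label{th:coxeter}
The unit ball~$\BB$ of any strictly graded polyhedral source norm satisfies
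\[
f_j(\BB)\ge f_j(\BB^D),\qquad\forall j\in\ic{0,d-1}.
\]
In particular, it has at least $3^d-1-d2^{d-1}$ vertices.
If equality holds for one $j\in\ic{0,d-2}$, then $\BB$ is combinatorially
equivalent to~$\BB^D$.
\end{theorem}

The minimal face vectors for $d=2,3,4$ are $(4,4)$, $(14,36,24)$ and
$(48,240,384,192)$.

The equality case does not extend to $j=d-1$. For $d=3$, take the $24$ signed
permutations of $(2,1,0)$ and replace $\pm(2,1,0)$ by $\pm(2,1+\eta,0)$, with
$\eta>0$ small. For the resulting set~$W$, we still have
$U_1(w)=\{j:|w_j|=2\}$ and $U_2(w)=\supp(w)$. So $\sigma_W$ is strictly graded
and has $24$ facets. They are not all triangles, because $(2,1+\eta,0)$ is
adjacent in~$\BB_\star$ to the five vertices that remain in the plane
$y_1+y_2+y_3=3$.

\subsection{Proof of the lower bound theorem}
\label{ss:proof}

Let $\cF$ be the fan of a strictly graded polyhedral norm. We shall tell its
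cones apart by the signs of their elements. Faces are also attached to sign
vectors, in a different way, in the proof of Kalai's $3^d$ conjecture for
unconditional polytopes by Sanyal and Winter~\cite{SW}. Signed permutations
preserve both~$\cD$ and the class of strictly graded norms, so we may apply them
freely.

\begin{lemma}
\label{le:signs}
Let $C$ be a chamber of~$\cF$. If the $j$th coordinate takes both signs on~$C$,
then $C$ contains a vector with support $\ic{1,d}\setminus\{j\}$. Moreover, the
signs of all the vectors of~$C$ lie in one chamber of~$\cD$.
\end{lemma}

\begin{proof}
If the $j$th coordinate takes both signs, the hyperplane $x_j=0$ meets the
interior of~$C$, and a generic point of the intersection has the stated support.
By Proposition~\ref{pr:profile}, we may permute the coordinates so that every
support in~$C$ is an initial segment of $\ic{1,d}$. Then only the last
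coordinate can take both signs, and we may assume that the others are
nonnegative on~$C$. All signs now belong to
$\{0,u_1,\dots,u_d,u_d^-\}\subset E_0$.
\end{proof}

For $G\in\cF$, we can therefore define $\tau(G)$ as the smallest cone of~$\cD$
that contains the signs of all the vectors of~$G$. The mapping
$\tau:\cF\to\cD$ preserves inclusions.

\begin{lemma}
\label{le:onto}
For each $E\in\cD$, there is $G\in\cF$ with $\tau(G)=E$ and $\dim G=\dim E$.
\end{lemma}

\begin{proof}
We may assume that $E$ is a face of~$E_0$ and, changing the sign of the last
coordinate if needed, that $u_d^-\in E$ implies $u_d\in E$.
Let $J=\{i\in\ic{1,d}:u_i\in E\}$. Then $|J|=\dim E$, and $E$ is the smallest
cone of~$\cD$ containing $\{u_i:i\in J\}$. Also, $d-1\in J$ if and only if both
$u_d$ and $u_d^-$ are in~$E$.

Take $a_i=e_i$ in~\eqref{eq:lex} and $w\in W_d$. By Lemma~\ref{le:lex}, the
chamber $C=C_w$ contains a vector of sign~$u_i$ for each $i\in\ic{1,d}$.
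Since the supports in~$C$ form a chain, they are all initial segments.
By Lemma~\ref{le:signs}, the first $d-1$ coordinates are nonnegative on~$C$. Put
\[
H_i=\{x\in C:x_d\ge0,\ x_j=0\text{ for all }j>i\},\qquad i\in\ic{0,d}.
\]
These are faces of the pointed cone~$H_d$. For $i\ge1$, the set
$H_i\setminus H_{i-1}$ is nonempty and its elements have sign~$u_i$.
By Lemma~\ref{le:cones}, $H_d$ has a face~$G'$ of dimension~$|J|$ whose nonzero
signs are exactly the~$u_i$ with $i\in J$.

\smallskip\noindent$\bullet$
Suppose that $d\notin J$. Then $d-1\notin J$, and $G'$ is a face of
$H_{d-2}=\{x\in C:x_{d-1}=0\}$, which is a face of~$C$. We take $G=G'$.

\smallskip\noindent$\bullet$
Suppose that $d\in J$. Then $G'$ is a face of $C\cap\{x_d\ge0\}$ that is not
contained in $\{x_d=0\}$. Hence $G'=G\cap\{x_d\ge0\}$ for a face~$G$ of~$C$ with
$\dim G=\dim G'$. Any vector of $G\setminus G'$ has sign~$u_d^-$. If there is
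one, the segment joining it to a vector of~$G'$ with sign~$u_d$ contains a
vector of~$G'$ with sign~$u_{d-1}$. Then $d-1\in J$, and so $u_d^-\in E$.
In either case, $\tau(G)=E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:coxeter}]
The $(j-1)$-dimensional faces of a unit ball correspond to the $j$-cones of its
fan, so Lemma~\ref{le:onto} gives the inequalities.

Now suppose that $\cF$ and~$\cD$ have the same number of $j$-cones for some
$j\in\ic{1,d-1}$. The $j$-cones supplied by Lemma~\ref{le:onto} then exhaust
those of~$\cF$. Thus $\tau$ is a bijection between the $j$-cones of the two fans.

\smallskip\noindent$\bullet$
Let $C$ be a chamber of~$\cF$. Its $j$-dimensional faces are mapped injectively
to those of~$\tau(C)$, a simplicial cone of dimension at most~$d$.
By Lemma~\ref{le:cones}, both cones have exactly $\binom dj$ such faces.
Hence $C$ is simplicial, $\tau(C)$ is a chamber, and $\tau$ is a bijection
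between their $j$-dimensional faces. Two chambers with the same image have the
same $j$-dimensional faces, so they coincide. Together with Lemma~\ref{le:onto},
this shows that $\tau$ is a bijection between chambers.

\smallskip\noindent$\bullet$
Let $R$ be a ray of~$C$ and $R'$ a ray of~$\tau(R)$. The $\binom{d-1}{j-1}$
faces of~$C$ of dimension~$j$ that contain~$R$ have images containing~$\tau(R)$.
By counting, these images are all the $j$-dimensional faces of~$\tau(C)$ that
contain~$R'$. As $j\le d-1$, a ray of a simplicial $d$-cone is the intersection
of the $j$-dimensional faces containing it. Therefore $\tau(R)=R'$, and $R'$
determines~$R$ among the rays of~$C$. So $\tau$ is a bijection from the rays
of~$C$ to those of~$\tau(C)$.

\smallskip\noindent$\bullet$
Let $R'$ be a ray of~$\cD$. For each chamber $E\supset R'$ of~$\cD$, let $C_E$
be the chamber of~$\cF$ mapped to~$E$, and $R_E$ its ray mapped to~$R'$.
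If two such chambers $E,E'$ are adjacent, they share a $j$-cone containing~$R'$.
The corresponding $j$-cone of~$\cF$ is a face of both $C_E$ and~$C_{E'}$, and it
contains $R_E$ and~$R_{E'}$ by the previous step. These are then rays of~$C_E$
with the same image, so $R_E=R_{E'}$. The chambers containing~$R'$ are connected
under adjacency, since they correspond to the regions cut out by those
hyperplanes of the arrangement that contain~$R'$. Hence exactly one ray
of~$\cF$ is mapped to~$R'$.

\smallskip
We have a bijection between the rays of two complete simplicial fans that
induces a bijection between their chambers. The fans are thus combinatorially
isomorphic.
\end{proof}

\subsection{Linear programming formulations}
\label{ss:lp}

The \emph{extension complexity} of a polytope is the least number of
inequalities describing a polyhedron of which it is a linear image, equations
being free. We use two known facts. The convex hull~$\Pi$ of the permutations of
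$(0,\dots,d-1)$ has extension complexity $O(d\log d)$~\cite{Goemans}.
A polytope with $0$ in its interior has the same extension complexity as its
polar, by the factorization theorem of~\cite{Yannakakis}.

\begin{corollary}
\label{co:lp}
The least extension complexity of the unit ball of a strictly graded polyhedral
source norm on~$\RR^d$ is $\Theta(d\log d)$.
\end{corollary}

\begin{proof}
We count faces as in~\cite{Goemans}. A polyhedron with $r$ inequalities has at
most $2^r$ nonempty faces, and distinct facets of its image have distinct faces
as preimages. So $2^r\ge2^{d-1}d!$. Conversely, the polar of~$\BB^D$ is
$\{y:\exists z\in\Pi,\ -z\le y\le z\}$, since this set has support function
$\sum_j(d-j)|x|^\downarrow_j=\tn{x}^D$.
\end{proof}

\section{Polyhedral source norms with bounded distortion}
\label{sec:distortion}

We now allow a multiplicative error in~\eqref{eq:intro}. We count facets in
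\S\ref{ss:tradeoff} and vertices in \S\ref{ss:vertices}.

\subsection{The trade-off between facets and distortion}
\label{ss:tradeoff}

Let $\Delta(d,m)$ be the least distortion of a polyhedral norm on~$\RR^d$ with
at most~$m$ facets. By Corollary~\ref{co:levels}, $\Delta(d,m)=1$ if and only if
$m\ge2^{d-1}d!$.

\begin{theorem}
\label{th:tradeoff}
There is an absolute constant~$c$ such that, whenever $4d\le m<2^{d-1}d!$,
\[
\frac{1}{40\,(m^{1/d}-1)}\ \le\ \Delta(d,m)-1\ \le\ \frac{c}{m^{1/d}-1}.
\]
\end{theorem}

Within this range, the best distortion is thus $\Theta(d/\log m)$ for $m\le2^d$,
and $1+\Theta(m^{-1/d})$ for $m\ge2^d$.

\begin{proof}
Put $q=m^{1/d}>1$.

\smallskip\noindent$\bullet$ \emph{Lower bound.}
Consider a norm with at most~$m$ facets and distortion $1+\varepsilon$.
It is not strictly graded, so $\lambda(k)\ge k+1$ for some~$k$, and
$\varepsilon d\ge1$. Hence $\lambda(k)-k+1\le\varepsilon k+1\le2\varepsilon d$
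for all~$k$. Theorem~\ref{th:facets} gives
\begin{equation}
m\ge\prod_{k=1}^d\frac{d-k+1}{\lambda(k)-k+1}
\ge\frac{d!}{(2\varepsilon d)^d}\ge(2e\varepsilon)^{-d},
\label{eq:fine}
\end{equation}
because the factors with $\lambda(k)=d$ equal~$1$.

Next, the product in~\eqref{eq:facets} has $n$ factors, each at least~$2$, where
$d=\lambda(n+1)\le(1+\varepsilon)(n+1)$. Thus
$m^2\ge2^{n+1}\ge2^{d/(1+\varepsilon)}$, and
\begin{equation}
q-1\ge\ln q\ge\frac1{3(1+\varepsilon)}.
\label{eq:coarse}
\end{equation}
If $q-1\le1/6$, then \eqref{eq:coarse} gives $\varepsilon\ge1$, hence
$\varepsilon\ge(1+\varepsilon)/2\ge1/(6(q-1))$. Otherwise $q<7(q-1)$, and
\eqref{eq:fine} gives $\varepsilon\ge1/(14e(q-1))$, where $14e<40$.

\smallskip\noindent$\bullet$ \emph{Upper bound for $q\ge16$.}
Let $\varepsilon=16/q\le1$. Starting from $k_0=0$, define
\[
k_i=\min\bigl\{d,\lfloor(1+\varepsilon)(k_{i-1}+1)\rfloor\bigr\}
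\]
until $k_r=d$, and let $I=\{k_1,\dots,k_r\}$. By Proposition~\ref{pr:top}, the
profile of~$N_I$ satisfies $\lambda(k)\le k_i\le(1+\varepsilon)k$ for
$k_{i-1}<k\le k_i$. Its distortion is thus at most $1+16/(q-1)$, and it remains
to check that $m_I\le m$.

Put $b_i=k_i-k_{i-1}$, $\theta=1/(1+\varepsilon)$ and
$p_i=(1-\theta)\theta^{r-i}$. As $\sum_ip_i\le1$, the multinomial theorem gives
$d!/\prod_ib_i!\le\prod_ip_i^{-b_i}$. Moreover, $k_{i-1}\le\theta k_i$ for
$i<r$, so that
\[
\sum_{i=1}^rb_i(r-i)=\sum_{i=1}^{r-1}k_i\le\frac d{1-\theta}
=d\Bigl(1+\frac1\varepsilon\Bigr).
\]
Since $(1+\varepsilon)^{1+1/\varepsilon}\le4$ for $\varepsilon\le1$, we obtain
\[
m_I\le\Bigl[2\Bigl(1+\frac1\varepsilon\Bigr)
(1+\varepsilon)^{1+1/\varepsilon}\Bigr]^d
\le\Bigl(\frac{16}\varepsilon\Bigr)^d=m.
\]

\smallskip\noindent$\bullet$ \emph{Upper bound for $q<16$.}
Let $\mu=\ln m<d\ln16$. Then $q-1\le6\mu/d$, so it is enough to achieve
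distortion $O(d/\mu)$. Fix an absolute constant $\mu_0\ge16$ such that
$2(\log_2t)(\ln t)\le t/2-\ln2$ for all $t\ge\mu_0$. If $\mu<\mu_0$, the
$\ell_\infty$-norm will do, because every distortion is at most~$d$.

Otherwise, let $n$ be the power of two with $\mu/16<n\le\mu/8$, so that
$2\le n\le d$. For $k\in\cK=\{1,2,4,\dots,n/2\}$, put
$l_k=k\lceil d/n\rceil$. Then $k\le l_k\le2kd/n\le d$.
We build a $(k,l_k)$-cover by the usual random covering argument~\cite{ES}.
Fix a sign vector with $k$ nonzero components; there are at most $(2d)^k$ of
them. A uniformly random sign vector with $l_k$ nonzero components agrees with
it on its support with probability
\[
p=2^{-k}\binom{l_k}k\Big/\binom dk
\ge\Bigl(\frac{l_k}{2ed}\Bigr)^k\ge\Bigl(\frac k{2en}\Bigr)^k.
\]
Take $T=\lceil k\ln(2d)/p\rceil$ independent samples. As
$(2d)^k(1-p)^T<1$, with positive probability they form, together with their
opposites, a $(k,l_k)$-cover~$V_k$. Its size satisfies
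\[
|V_k|\le2T\le4k\ln(2d)/p\le\mu^2(2en/k)^k.
\]
Writing $k=n2^{-i}$, we get
\[
\sum_{k\in\cK}\ln|V_k|
\le2(\log_2\mu)(\ln\mu)+n\sum_{i\ge1}2^{-i}\bigl(1+(i+1)\ln2\bigr)
\le\frac\mu2-\ln2+4n\le\ln\frac m2.
\]
Let $W$ be the union of the Minkowski sum $\sum_{k\in\cK}V_k$ and the $2d$
points $\pm e_j/2$. Then $\sigma_W$ is a norm with at most $m/2+2d\le m$ facets.

Let $k\in\cK$ and let $x\ne0$ be $k$-sparse. By~\eqref{eq:cover},
$\sigma_W(x)\ge\sigma_{V_k}(x)=\|x\|_1$, so $x$ lies in none of the cones
$C_{\pm e_j/2}$. If $x\in C_w$, where $w=\sum_{k'}v^{k'}$ and
$v^{k'}\in V_{k'}$, then $\ps{x}{v^k}=\sigma_{V_k}(x)$, and so
$\supp(x)\subset\supp(v^k)$. By Proposition~\ref{pr:profile},
$\lambda(k)\le2kd/n$ for $k\in\cK$. Rounding up to a power of two gives
$\lambda(k)\le4kd/n$ for all $k\le n/2$, and this bound is trivial for $k>n/2$.
The distortion is therefore at most $4d/n\le64d/\mu$.
\end{proof}

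\subsection{Bounded distortion with $4d$ vertices}
\label{ss:vertices}

If all the vertices of~$\BB$ are $k$-sparse, then $\tn{\cdot}_{(k)}=\tn{\cdot}$
and $\lambda(k)=d$. Hence some vertex has at least $d/\Delta$ nonzero
components. A norm that is invariant under sign changes must then have at least
$2^{d/\Delta}$ vertices. Without this invariance, linearly many are enough.

\begin{theorem}
\label{th:vertices}
There is an absolute constant~$c'$ such that, for every~$d$, some polyhedral
norm on~$\RR^d$ has at most $4d$ vertices and distortion at most~$c'$.
\end{theorem}

We first control a single level, by a computation familiar from compressed
sensing (see~\cite{KT}). Below, $\gamma$ and~$\beta$ are the absolute constants
of Theorems~\ref{th:kashin} and~\ref{th:expander}.

\begin{lemma}
\label{le:single}
For all integers $n,p\ge1$, there is a polyhedral norm~$N$ on~$\RR^n$, with at
most $4n$ vertices, that has the following property. If $p$-sparse vectors
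$z^1,\dots,z^T$ satisfy $N(\sum_iz^i)=\sum_iN(z^i)$, then the union of their
supports has at most $\gamma p$ elements.
\end{lemma}

\begin{proof}
If $\gamma p\ge n$, take the $\ell_1$-norm. Otherwise, let
$\rho=\sqrt{\gamma p/n}<1$, let $Q$ be given by Theorem~\ref{th:kashin}, and put
\[
N(z)=\min_{h\in\RR^n}\bigl(\|z-h\|_1+\rho\|Qh\|_1\bigr).
\]
The unit ball of~$N$ is the convex hull of two cross-polytopes, so it has at
most $4n$ vertices. The dual unit ball is
$\{w:\|w\|_\infty\le1,\ \|Qw\|_\infty\le\rho\}$.
If $z$ is $p$-sparse, then, for all~$h$,
\begin{align*}
\|z-h\|_1+\rho\|Qh\|_1
&\ge\|z\|_1+\|h\|_1-2\sum_{j\in\supp(z)}|h_j|+\rho\|Qh\|_1\\
&\ge\|z\|_1+\rho\bigl(\|h\|_1+\|Qh\|_1\bigr)-2\sqrt p\,\|h\|_2
\tag{as $\rho<1$}\\
&\ge\|z\|_1.
\tag{by Theorem~\ref{th:kashin}}
\end{align*}
So $N(z)=\|z\|_1$. Now choose~$w$ in the dual unit ball with
$\ps{\sum_iz^i}{w}=N(\sum_iz^i)$. The assumption forces
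$\ps{z^i}{w}=N(z^i)=\|z^i\|_1$ for all~$i$. Hence $|w_j|=1$ on the union of the
supports, whose size is thus at most $\|w\|_2^2=\|Qw\|_2^2\le\rho^2n=\gamma p$.
\end{proof}

To control all levels at once, we compress with one expander for each dyadic
level. The compressed spaces fit side by side in~$\RR^d$, so that the numbers of
vertices add up.

\begin{proof}[Proof of Theorem~\ref{th:vertices}]
Fix an absolute constant $\delta\in\,]0,1/2]$ such that
\[
\beta\sum_{i\ge0}\delta2^{-i}\ln(e2^i/\delta)\le1.
\]
Put $L_k=(8\gamma+1)k$, and let $\cK$ be the set of $k\in\{1,2,4,\dots\}$ with
$L_k\le\delta d$. If $\cK$ is empty, then $d<(8\gamma+1)/\delta$ and the
$\ell_1$-norm will do. We suppose that $\cK$ is not empty.

\smallskip\noindent$\bullet$ \emph{A change of coordinates.}
For $k\in\cK$, apply Theorem~\ref{th:expander} with $L=L_k$. Let $g_k\ge4$ be the
left degree of the graph and $M_k\in\{0,1\}^{n_k\times d}$ its adjacency matrix.
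Since $t\mapsto t\ln(ed/t)$ increases on $]0,d]$, the choice of~$\delta$ gives
$\sum_kn_k\le d$. Stack the matrices~$M_k$ and append zero rows to get a
$d\times d$ matrix~$M$. Choose $t\in\RR$ such that $A=M+t\,\mathrm{Id}$ is
invertible. Let $A_k$ be the block of rows of~$A$ in the position of~$M_k$, and
let $A_0$ be the remaining block, possibly empty.

Let $x$ have support~$S$, with $|S|\le L_k$. In the $k$th graph, $g_k|S|$ edges
leave~$S$ and they reach at least $3g_k|S|/4$ vertices. So at least $g_k|S|/2$
vertices have exactly one neighbour in~$S$, and each gives a nonzero component
of~$M_kx$. Every column of $A_k-M_k$ has at most one nonzero entry. As $g_k\ge4$,
we get
\begin{equation}
\ell_0(x)\le L_k\implies
\frac{g_k}4\,\ell_0(x)\le\ell_0(A_kx)\le2g_k\,\ell_0(x).
\label{eq:compress}
\end{equation}

\smallskip\noindent$\bullet$ \emph{The norm.}
Let $N_k$ be the norm of Lemma~\ref{le:single} for $n=n_k$ and $p=2g_kk$, and
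define
\[
\tn{x}=\|A_0x\|_1+\sum_{k\in\cK}N_k(A_kx).
\]
The image under~$A$ of its unit ball is the convex hull of a cross-polytope and
of the unit balls of the~$N_k$, placed in complementary coordinate subspaces.
It has at most $2(d-\sum_kn_k)+4\sum_kn_k\le4d$ vertices.

\smallskip\noindent$\bullet$ \emph{The profile.}
We claim that $\lambda(k)\le8\gamma k$ for $k\in\cK$. If not,
Proposition~\ref{pr:profile} provides $w\in\BB_\star$ with $|U_k(w)|>8\gamma k$.
Select $k$-sparse vectors $x^1,x^2,\dots$ in~$C_w$, and stop as soon as the union
of their supports has more than $8\gamma k$ elements. After positive rescaling,
their sum~$x$ satisfies $8\gamma k<\ell_0(x)\le L_k$.

We have $\tn{x}=\sum_i\tn{x^i}$, so the triangle inequality is tight for each
term in the definition of the norm. In particular,
$N_k(A_kx)=\sum_iN_k(A_kx^i)$. The vectors $A_kx^i$ are $2g_kk$-sparse
by~\eqref{eq:compress}, so Lemma~\ref{le:single} gives
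$\ell_0(A_kx)\le2\gamma g_kk$. But \eqref{eq:compress} also gives
$\ell_0(A_kx)>2\gamma g_kk$. This contradiction proves the claim.

For any $k\le\max\cK$, rounding up to a power of two yields
$\lambda(k)\le16\gamma k$. For $k>\max\cK$, we have $2L_k>\delta d$, so
$\lambda(k)\le d\le2(8\gamma+1)k/\delta$. We can take $c'=2(8\gamma+1)/\delta$.
\end{proof}

\section{Conclusion}

The coordinate-$k$ norms of a polyhedral source norm can recover the $\ell_0$
pseudonorm, and thus make all its level sets Capra-convex. We have determined
how many faces this requires: the norm~\eqref{eq:D} is optimal for faces of
every dimension. We have also found the order of the best relative error for a
given number of facets. Table~\ref{tab:summary} compares exact recovery with
recovery up to a fixed factor. In its last column, the bounds on facets come from
the proof of Theorem~\ref{th:tradeoff}. The bounds on extension complexity hold
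because, for a $d$-dimensional polytope, it lies between $d+1$ and the number of
vertices.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{||l||c|c||}
\hline\hline
least possible & $\Delta=1$ & $\Delta\le c'$\\
\hline\hline
number of facets & $2^{d-1}d!$ & $2^{\Theta(d)}$\\
\hline
number of vertices & $3^d-1-d2^{d-1}$ & between $2d$ and $4d$\\
\hline
extension complexity & $\Theta(d\log d)$ & $\Theta(d)$\\
\hline\hline
\end{tabular}
\caption{Size of polyhedral source norms on~$\RR^d$ with distortion~$\Delta$,
where $c'$ is the constant of Theorem~\ref{th:vertices}.}
\label{tab:summary}
\end{table}

We have not optimized the constants in Sect.~\ref{sec:distortion}.
A polytope with $4d$ vertices has at most $16^d$ facets, so
Theorem~\ref{th:tradeoff} shows that $c'$ cannot be taken arbitrarily close
to~$1$. We do not know whether, for each fixed $\varepsilon>0$, distortion
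$1+\varepsilon$ can be achieved with a number of vertices polynomial in~$d$.

\appendix
\section{Background on cones, Kashin's theorem and expanders}
\label{sec:appendix}

\paragraph{Polyhedral cones.}
The following facts are classical (see~\cite{Grunbaum} for the language of
polytopes). We include a proof for completeness.

\begin{lemma}
\label{le:cones}
Let $H$ be a pointed polyhedral cone of dimension~$n$.
\begin{enumerate}
\item Let $\{0\}=H_0\subsetneq\dots\subsetneq H_n=H$ be faces and
$J\subset\ic{1,n}$. Then $H$ has a face of dimension~$|J|$ that meets
$H_i\setminus H_{i-1}$ exactly when $i\in J$.
\item The cone~$H$ has at least $\binom nj$ faces of dimension~$j$. If equality
holds for some $j\in\ic{1,n-1}$, then $H$ is simplicial.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item~1, we use induction on~$|J|$, starting from the face~$\{0\}$.
Let $i=\max J$, and let $G\subset H_{i-1}$ be the face obtained for
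$J\setminus\{i\}$. The quotient of~$H_i$ by the span of~$G$ is a pointed cone,
and one of its rays lies outside the image of~$H_{i-1}$. This ray gives a face
$G'\supset G$ of~$H_i$, of dimension $\dim G+1$, not contained in~$H_{i-1}$.
Then $G'\cap H_{i-1}$ is a proper face of~$G'$ containing~$G$, so it equals~$G$,
and $G'$ is as required.

The inequality in Item~2 follows, since distinct sets~$J$ give distinct faces.
For the equality case we use induction on~$n$. If $j=n-1$, then $H$ has $n$
facets and is simplicial. Let $j\le n-2$, and take a facet~$F$ and a ray
$R\not\subset F$. At least $\binom{n-1}j$ faces of dimension~$j$ lie in~$F$.
At least $\binom{n-1}{j-1}$ others contain~$R$, as we see in the quotient by the
span of~$R$. Both bounds must be equalities, and every facet and every ray
occurs in such a pair. By induction the facets are simplicial, so each
$j$-dimensional face has $j$ rays. Counting incidences shows that $H$ has
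$j\binom nj/\binom{n-1}{j-1}=n$ rays.
\end{proof}

\paragraph{Two existence results.}
We use the next two theorems without proof.

\begin{theorem}[Kashin~\cite{Kashin}; see {\cite[Lecture~4]{Ball}}]
\label{th:kashin}
There is an absolute integer $\gamma\ge1$ such that, for every $n\ge1$, some
orthogonal $n\times n$ matrix~$Q$ satisfies
$\|h\|_1+\|Qh\|_1\ge2\sqrt{n/\gamma}\,\|h\|_2$ for all $h\in\RR^n$.
\end{theorem}

\begin{theorem}[lossless expanders; see {\cite[Chapter~13]{FR}}]
\label{th:expander}
There is an absolute constant~$\beta$ with the following property. For all
integers $1\le L\le d/2$, there is a bipartite graph with $d$ left vertices, all
of the same degree $g\ge4$, and at most $\beta L\ln(ed/L)$ right vertices, in
which each set~$S$ of at most~$L$ left vertices has at least $3g|S|/4$
neighbours.
\end{theorem}

\end{document}
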